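# Next-Best Choices and Rejections Identify Dependence in the Roy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Roy model of centralized admissions, a rank-order list gives inequalities between potential outcomes. We ask whether lists also reveal the dependence between potential outcomes, which governs the gains from reassigning students. A latent general ability with unknown distribution links fields of study through an Archimedean copula. Marginal distributions and dependence within fields are unspecified. Under conditions that exclude oscillation, we identify the copula in two ways, using students with a single admission score. First, the identity of the next-best feasible field suffices whenever earnings are not independent of the assigned field. When all programs are feasible and each is its own field, the logit (Fréchet) model is the only one that is not identified. Second, applications to three out-of-reach programs in different fields suffice, even in the logit case. Global effects of admissions reforms are then point identified without instruments, parametric margins, or restrictions across scores.

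## 1. Introduction

Centralized admission systems record the program each student attends, the programs she would have preferred, and those she would have accepted instead. Bertanha, Henry, Luflade, Mourifié and Razavi (2026), henceforth BHLMR, interpret these records through a Roy model, in which a list orders the student's potential earnings. They combine this ordering with continuity at admission cutoffs and monotonicity in scores to bound the effects of reforms on students away from the cutoffs.

An ordering gives the direction of a student's gain from reassignment, but not its size. The size depends on how strongly potential outcomes move together. If general ability explains most of the variation in earnings, a student's first and second choices pay almost the same. Proposition 1 in the appendix shows that this matters. For a class of economies that includes BHLMR's illustration, their assumptions do not bound the effect of any reform away from zero, however large the discontinuities at the cutoffs. We therefore ask whether the lists themselves reveal the dependence.

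Some structure is needed for a positive answer. We use the shared frailty model of Marshall and Olkin (1988) and Oakes (1989), in which fields of study are linked by a scalar ability. We specify neither the distribution of ability nor the distribution of outcomes within a field, and both may vary arbitrarily with the score. The class contains independent outcomes, the Fréchet model of Hsieh et al. (2019), nested logit, and the positively dependent Frank copula of Lagakos and Waugh (2013). Assignments and earnings alone do not identify dependence in the Roy model (Tsiatis, 1975; Heckman and Honoré, 1990), even within this class (Wang, 2012).

We show that two different parts of the list restore identification.

The first lies below the assigned program. When dependence is strong, a student's next-best outcome is close to her realized outcome. Her next-best field is then distributed like the first choices of students in other fields who earn about as much as she does. When dependence is weak, it is distributed like the first choices of students who earn less. Theorem 1 turns this comparison into identification of the whole ability distribution. The comparison is uninformative exactly when first choices do not vary with earnings.

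The second part lies above the assigned program. Applications to programs that reject the student record which unobserved outcomes exceed her realized outcome. Theorem 2 shows that three such comparisons identify the ability distribution. With four or more fields of study, every score has enough feasible fields for Theorem 1 or enough infeasible ones for Theorem 2. Theorem 3 then gives counterfactual earnings distributions in closed form.

The closest results concern competing risks, which have the same structure as the Roy model. A known copula identifies the margins (Zheng and Klein, 1995; Rivest and Wells, 2001). An unknown copula has been identified by two routes. One uses covariates (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Hiabu, Lo and Wilke, 2023). On this route, Tedesco (2026) identifies a nonparametric Archimedean generator from one covariate that is excluded from the copula and from one margin. The other route restricts the margins (Schwarz, Jongbloed and Van Keilegom, 2013; Czado and Van Keilegom, 2023). On this route, Jimenez and Laverny (2026) identify a nonparametric generator with bounded radial law under parametric margins. These papers observe less than we do. To our knowledge, ours are the first results showing that ordinal information can replace both covariates and marginal restrictions.

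The idea that second choices reveal correlated heterogeneity is familiar from demand estimation (Berry, Levinsohn and Pakes, 2004). Kirkeboen, Leuven and Mogstad (2016) use next-best fields to interpret effects at cutoffs. Cho, Luo and Xiao (2024) recover an additive common factor from the values of two order statistics, whereas we observe only one value. Mourifié, Henry and Méango (2020) derive sharp bounds in the Roy model without restricting dependence.

Section 2 sets out the model. Section 3 states the results and works through an example. Section 4 covers tests, extensions and limitations. Proofs are in the appendices.

## 2. General framework

### 2.1. Model primitives

The alternatives are $\mathcal J^0=\{0,1,\dots,J\}$, where $0$ is the outside option. A student has potential outcomes $\mathbf Y=(Y_0,\dots,Y_J)$ and a grade $S$, which may be a vector. Her budget set $B(S)$ consists of $0$ and the programs whose cutoffs she clears. She submits a list $P$, is assigned to $D$, and earns $Y=Y_D$.

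The alternatives are partitioned into known *fields*, one of which is $\{0\}$. A field is *feasible* if it meets the budget set. For $A\subseteq\mathcal J^0$, write $M_A=\max_{j\in A}Y_j$.

### 2.2. Observables and parameters of interest

The analyst knows the budget sets and the distribution of $(S,P,D,Y)$. A reform is a known assignment rule $\varphi^c(P,S)$. It produces the outcome $Y^c=Y_{\varphi^c(P,S)}$ and has distributional effect
$$\theta(y)=\mathbb P(Y^c\le y)-\mathbb P(Y\le y).$$
An *expansion* is a reform that assigns each student her best alternative in a set $C(S)\supseteq B(S)$. We are also interested in the joint law of $\mathbf Y$, which determines average and quantile returns.

Except where several grades are explicitly involved, all statements are conditional on one grade $S=s$, which we suppress. We write $B=B(s)$ and $F(y)=\mathbb P(Y\le y)$.

### 2.3. Identifying assumptions

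**Assumption 1 (Roy and stability).** *The list $P$ consists of the programs with $Y_j>Y_0$, in decreasing order of $Y_j$. The assignment $D$ is the first listed program in $B$, or $0$ if there is none.*

Thus $Y=M_B$. This is BHLMR's behavioral model with the largest consideration set and untruncated lists.

**Assumption 2 (General ability).** *The vector $\mathbf Y$ has a positive density on $I^{J+1}$, its support up to the boundary, for an open interval $I$. Moreover,*
$$\mathbb P(\mathbf Y\le\mathbf y)=\psi\Big(\sum_g\psi^{-1}\big(H_g(\mathbf y_g)\big)\Big),\qquad \psi(u)=\mathbb E[e^{-uV}],\tag{1}$$
*where $V$ is a positive random variable and $H_g$ is the joint CDF of the outcomes in field $g$.*

Equation (1) holds if, given ability $V$, fields are independent with CDFs of the form $\Gamma_g^V$. For example, a student may draw $V$ skill vectors in each field and keep her best draw for each program. The *generator* $\psi$ and the $H_g$ are all unknown.

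Our last assumption excludes generators that oscillate infinitely often near an endpoint. Call a function *definable* if it is definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential function and restricted analytic functions. This covers every finite formula built from arithmetic, real powers, $\exp$, $\log$, and restrictions of analytic functions to compact intervals.

**Assumption 3 (No oscillation).** *The generator $\psi$ is definable on $(0,\varepsilon)$ and on $(1/\varepsilon,\infty)$ for some $\varepsilon>0$.*

The independence, Clayton, Gumbel, Frank and Joe generators qualify, as do their finite mixtures. So does every $V$ supported on $\{\delta,2\delta,\dots\}$ with a finite exponential moment. The admissible ability distributions therefore form an infinite-dimensional, weakly dense class.

The assumption takes the place of the finite mean condition of Elbers and Ridder (1982), which excludes the Gumbel and Joe copulas. Oscillating generators are known to defeat identification in related problems (Tedesco, 2026, Proposition 1).

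A feature is *identified* if it is the same in all models that satisfy Assumptions 1–3 and generate the observed law of $(P,D,Y)$. Rescaling $V$ leaves (1) unchanged, so $\psi$ is always identified only up to the scale of its argument. Define
$$\phi=-\psi',\qquad w=\phi\circ\psi^{-1},\qquad\text{so that}\qquad \psi^{-1}(q)=\int_q^1\frac{dv}{w(v)}.$$
The function $w$ is positive, analytic and strictly increasing on $(0,1)$. Identifying $\psi$ amounts to identifying $w$ up to a constant factor.

## 3. Identification at a given grade

### 3.1. Identification from next-best fields

Let $G$ be the field of $D$. When $D\ne0$, the *next-best field* $G'$ is the field of the first listed program in $B\setminus G$, or $\{0\}$ if there is none. Let $Q=F(Y)$ be the student's earnings rank. For feasible fields $g$, $d\ne\{0\}$ and $k\neq d$, define the observable shares
$$a_g(q)=\mathbb P(G=g\mid Q=q),\qquad b_{dk}(q)=\frac{a_k(q)}{1-a_d(q)}.$$
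We call the shares *regular* if each $b_{dk}$ has a version that is continuous and piecewise monotone on $(0,1)$, with finitely many pieces. This is a condition on observables only.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, at least three fields are feasible (counting $\{0\}$), and the shares are regular.*

*(a) If $Y$ is not independent of $G$, then the law of $(Y,G,G')$ identifies $\psi$.*

*(b) Suppose that every program is feasible and is its own field. Then the law of $\mathbf Y$ is identified if and only if $Y$ is not independent of $D$. If they are independent, every generator allowed by Assumptions 2 and 3 fits the data, and the sharp identified set for $\mathbb P(Y_j\le y)$, $y\in I$, is*
$$\big(F(y),\;F(y)^{\alpha_j}\big],\qquad \alpha_j=\mathbb P(D=j).$$

The proof shows that the exception in (b) is exactly the logit model. After a common increasing transformation, the outcomes are $\log V+\log\alpha_j+\epsilon_j$, with $\epsilon_j$ independent standard Gumbel variables. Exponentiating gives the Fréchet model with a common factor. Any difference between the earnings distributions of two programs rules this case out.

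Part (a) uses only the ranking of feasible programs. It continues to hold if students omit programs they cannot enter.

### 3.2. Identification from rejections

A student with $D=0$ has been rejected by every program she listed. For $C\supseteq B$, define
$$r_C(y)=\mathbb P(\text{no program in }C\text{ is listed}\mid D=0,\ Y=y).$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $j_1,j_2,j_3\notin B$ belong to three different fields. Then the functions $r_C$, for $B\subseteq C\subseteq B\cup\{j_1,j_2,j_3\}$, identify $\psi$.*

There is no condition on the shares, and the three programs may have identical outcome distributions. No outcome in any of them is observed at this grade.

One out-of-reach program does not suffice. Take $J=1$, $B=\{0\}$, $I=(0,1)$ and $\psi(u)=(1+u)^{-1/\vartheta}$, with
$$H_0(y)=y,\qquad \psi^{-1}(H_1(y))=y^{-\vartheta}\big(y^{-\vartheta/(1+\vartheta)}-1\big).$$
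By Lemma 1(c) in the appendix, $F(y)=r_{\{0,1\}}(y)=y$ for every $\vartheta>0$. The data therefore do not depend on $\vartheta$, although $\mathbb P(M_{\{0,1\}}\le y)=y^{1+1/(1+\vartheta)}$ does.

### 3.3. Causal and counterfactual parameters

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\psi$ is identified.*

*(a) For every $C\supseteq B$ and almost every $y\in I$,*
$$\mathbb P(M_C\le y)=w^{-1}\big(r_C(y)\,w(F(y))\big).\tag{2}$$

*(b) The law of $M_C$ is identified whenever, for each field $g$, the set $C\cap g$ is empty or contains $B\cap g$.*

*(c) If every program is its own field, the joint law of $\mathbf Y$ is identified, including the outcomes in infeasible programs.*

Under independence across fields, $w(q)=q$, and the right side of (2) is $r_C(y)F(y)$. Under the Clayton copula it is $r_C(y)^{1/(1+\vartheta)}F(y)$. Stronger dependence thus translates the same rejections into smaller gains from expansion.

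**Corollary 1.** *Suppose that Assumptions 1–3 hold at every grade and that there are at least four fields besides $\{0\}$. At each grade with three or more feasible fields, suppose that the shares are regular and $Y$ is not independent of $G$. Then $\theta(\cdot)$ is identified for every expansion. If every program is its own field, the law of $(\mathbf Y,S)$ is identified, and so is $\theta(\cdot)$ for every reform.*

### 3.4. Numerical illustration

Consider three feasible alternatives, each its own field. Let $Y$ be uniform on $(0,1)$, with shares
$$a_0(q)=\frac{2-q}{6},\qquad a_1(q)=\frac12,\qquad a_2(q)=\frac{1+q}{6}.$$
Every Clayton generator, $w(q)\propto q^{1+\vartheta}$, reproduces this law of $(D,Y)$ when the margins are defined by Lemma 1(b). Lemma 2(a) gives
$$\mathbb P(G'=\{2\}\mid D=1)=\frac12-\frac16\int_0^1\Big(\frac{1+v^{-\vartheta}}2\Big)^{-(1+\vartheta)/\vartheta}dv.$$
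The integral equals $2/3$ under independence, $6-8\log2$ at $\vartheta=1$, and $6-4\sqrt2$ at $\vartheta=2$.

Suppose a reform raises the cutoff of program 1 above this grade. Then $\mathbb P(Y^c\le y)=\psi(\psi^{-1}(y)/2)$. The table reports the effect at the median.

| $\vartheta$ | Kendall's $\tau$ | $\mathbb P(G'=\{2\}\mid D=1)$ | $\theta(1/2)$ |
|---|---|---|---|
| $0$ | $0$ | 0.389 | 0.207 |
| $1$ | $1/3$ | 0.424 | 0.167 |
| $2$ | $1/2$ | 0.443 | 0.132 |
| $\to\infty$ | $\to1$ | 0.500 | 0 |

The sharp Roy bounds of BHLMR (their Theorem 3) are $[0,0.25]$ in every row. The observed frequency of next-best choices selects the row.

## 4. Discussion and extensions

### 4.1. Cutoffs as specification tests

None of our results compares students with different grades. Just below a cutoff, (2) predicts the earnings distribution that would result from access to the program. If the law of $\mathbf Y$ is continuous in the grade, that distribution is also observed just above the cutoff. The regression discontinuity therefore tests the model used for extrapolation.

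### 4.2. Competing risks

Reversing signs turns Theorem 1 into a result on three or more component lifetimes with a shared frailty. Suppose we observe the first failure time, the first component to fail, and the identity of the second. Under the same regularity conditions, these data identify the joint law if and only if the cause-specific hazards are not proportional. The second failure time is not needed.

### 4.3. Inference and limitations

The nonparametric proofs use local arguments followed by analytic continuation, and they give no rate of estimation. Parametric generators can be simpler. Suppose $w_\vartheta/w_{\vartheta'}$ is strictly increasing for $\vartheta>\vartheta'$, as in the Clayton, Gumbel and Frank families, and some $b_{dk}$ is continuous, monotone and nonconstant. Lemma 2 and (A.4) then show that, at given shares, $\mathbb P(G'=k\mid G=d)$ is strictly monotone in $\vartheta$. One frequency determines the parameter, with no smoothing across lists.

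We do not know whether two out-of-reach programs suffice in Theorem 2, or whether Assumption 3 can be dropped. We also maintain perfect foresight and ranking by earnings throughout.

## Appendix A. Proofs of results in the main text

We use the following consequence of the o-minimality of $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994; van den Dries, 1998, Chapter 3).

**(T)** *Sums, products, quotients, compositions, inverses and derivatives of definable functions are definable. A definable function on $(0,\varepsilon)$ is constant or strictly monotone on some $(0,\varepsilon')$.*

Since $\psi$ is the Laplace transform of a positive variable, $\phi$ is analytic on $(0,\infty)$, with $\phi>0$, $\phi'<0$, $\phi(\infty)=0$ and $\int_0^\infty\phi=1$. Tildes denote a second model. Set $\Lambda_A(y)=\psi^{-1}(\mathbb P(M_A\le y))$ and $\Lambda_\emptyset=0$. Part (b) of the first lemma is the formula of Rivest and Wells (2001).

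**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) $\Lambda_A=\sum_g\Lambda_{A\cap g}$, and $\Lambda_{A'}>\Lambda_A$ on $I$ if $A'\supsetneq A$. For $A\neq\emptyset$, $\Lambda_A$ decreases strictly and continuously from $\infty$ to $0$ on $I$.*

*(b) For each feasible field $g$, $a_g>0$ almost everywhere and $\Lambda_{B\cap g}(y)=\int_{F(y)}^1a_g(v)\,dv/w(v)$.*

*(c) For $C\supseteq B$, $r_C(y)=\phi(\Lambda_C(y))/\phi(\Lambda_B(y))$ for almost every $y\in I$.*

*Proof.* Part (a) follows from positivity of the density and from (1), with the coordinates outside $A$ sent to $\sup I$.

Let $g$ be feasible, and let $C\supseteq B$ satisfy $C\cap g=B\cap g$. Write $X_g=M_{B\cap g}$ and $\mu_g=-d\Lambda_{B\cap g}$. The pair $(X_g,M_{C\setminus g})$ has CDF $\psi(\Lambda_{B\cap g}(x)+\Lambda_{C\setminus g}(z))$. Hence $X_g$ has law $\phi(\Lambda_{B\cap g})\,d\mu_g$, and
$$\mathbb P(M_{C\setminus g}\le z\mid X_g=x)=\frac{\phi(\Lambda_{B\cap g}(x)+\Lambda_{C\setminus g}(z))}{\phi(\Lambda_{B\cap g}(x))}.$$
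It follows that
$$\mathbb P(X_g\in dx,\ M_{C\setminus g}\le X_g)=\phi(\Lambda_C(x))\,\mu_g(dx).\tag{A.1}$$

For $C=B$, this reads $a_g(F(x))\,dF(x)=w(F(x))\,\mu_g(dx)$. Dividing by $w(F(x))$ and integrating gives the formula in (b). Positivity of the density gives $a_g>0$ almost everywhere.

For $g=\{0\}$, the inequality in (A.1) says that no program in $C$ is listed. Dividing (A.1) by its version for $C=B$ gives (c). ∎

Now suppose at least three fields are feasible, and fix a feasible $d\neq\{0\}$. For $0<z\le q<1$, define $t=t(z,q)\in[z,q]$ and $K$ by
$$\int_t^q\frac{dv}{w(v)}=\int_z^q\frac{1-a_d(v)}{w(v)}\,dv,\qquad K(z,q)=\frac{w(t)}{w(q)}.\tag{A.2}$$
The next lemma shows that stronger dependence brings the next-best outcome closer to the realized one. The order on generators is that of Genest and MacKay (1986), and the comparison of $t$ with $\tilde t$ is a form of Steffensen's inequality.

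**Lemma 2.** *Under Assumptions 1 and 2:*

*(a) $K(\cdot,q)$ is a continuous CDF on $(0,q]$. For each feasible $k\ne d$ and almost every $q$,*
$$\mathbb P(G'=k\mid G=d,\ Q=q)=\int_0^q b_{dk}(z)\,K(dz,q).\tag{A.3}$$

*(b) If two models have the same shares and $w/\tilde w$ is strictly increasing on $[z,q]$, with $z<q$, then $K(z,q)<\tilde K(z,q)$.*

*Proof.* *Part (a).* Apply $F$ to all outcomes, so that $Y=Q$. By Lemma 1(b), each $\Lambda_{B\cap g}$ is locally Lipschitz with derivative $-a_g/w$. Moreover,
$$\Lambda_{B\cap d}(q)+\Lambda_{B\setminus d}(z)=\psi^{-1}(q)+\int_z^q\frac{1-a_d}{w}=\psi^{-1}(t).$$
Thus $K(z,q)=\phi(\Lambda_{B\cap d}(q)+\Lambda_{B\setminus d}(z))/w(q)$, which increases continuously from $0$ to $1$ in $z$.

Differentiate the joint CDF of $(X_d,X_k,M_{B\setminus(d\cup k)})$ in its first two arguments and evaluate at $(q,z,z)$, with $z<q$. The result is the subdensity of $(X_d,X_k)$ on the event $\{G=d,G'=k\}$:
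$$\psi''\big(\Lambda_{B\cap d}(q)+\Lambda_{B\setminus d}(z)\big)\frac{a_d(q)a_k(z)}{w(q)w(z)}=a_d(q)\,b_{dk}(z)\,\partial_zK(z,q).$$
Integrating over $z$ and dividing by $a_d(q)$ gives (A.3).

*Part (b).* Since $0<a_d<1$ almost everywhere, both $t$ and $\tilde t$ lie in $(z,q)$. The equation for $t$ is equivalent to $\int_t^q a_d/w=\int_z^t(1-a_d)/w$. With $R=w/\tilde w$,
$$\int_t^q\frac{a_d}{\tilde w}\ \ge\ R(t)\int_t^q\frac{a_d}{w}\ =\ R(t)\int_z^t\frac{1-a_d}{w}\ \ge\ \int_z^t\frac{1-a_d}{\tilde w}.$$
The function $x\mapsto\int_x^q a_d/\tilde w-\int_z^x(1-a_d)/\tilde w$ is strictly decreasing and vanishes at $\tilde t$. It is nonnegative at $t$, so $t\le\tilde t$. Since $w$ is increasing and $R(\tilde t)<R(q)$,
$$K(z,q)=\frac{w(t)}{w(q)}\le\frac{w(\tilde t)}{w(q)}<\frac{\tilde w(\tilde t)}{\tilde w(q)}=\tilde K(z,q).\qquad∎$$

**Proof of Theorem 1.** *Part (a).* Take two models with the same law of $(Y,G,G')$. They have the same $F$ and the same shares.

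*Step 1: some relative share varies.* Suppose every $b_{dk}$ is constant. For each feasible $k\ne\{0\}$, choose a feasible $d$ other than $k$ and $\{0\}$. Then $a_k/a_{\{0\}}=b_{dk}/b_{d\{0\}}$ is constant. The shares sum to one, so they are all constant and $Y$ is independent of $G$, a contradiction.

Fix a nonconstant $b=b_{dk}$ and let
$$q_0=\sup\{q>0:\ b\text{ is constant on }(0,q)\}<1,\qquad\sup\emptyset=0.$$
By regularity, $b$ is monotone on $(0,q_1)$ for some $q_1>q_0$. For each $q\in(q_0,q_1)$, the Stieltjes measure $db$ on $(0,q)$ is nonzero, has one sign, and is concentrated on $(q_0,q)$.

*Step 2: the generators are locally ordered.* After reducing $q_1$, the ratio $R=w/\tilde w$ is constant or strictly monotone on $(q_0,q_1)$. If $q_0>0$, this holds because $R$ is analytic at $q_0$. If $q_0=0$, it follows from (T) and Assumption 3 at infinity.

*Step 3: the order cannot be strict.* Suppose $R$ is strictly monotone on $(q_0,q_1)$. Exchanging the models if necessary, take it to be increasing. Integration by parts in (A.3) gives, for almost every $q\in(q_0,q_1)$,
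$$\mathbb P(G'=k\mid G=d,\ Q=q)=b(q)-\int_{q_0}^qK(z,q)\,db(z).\tag{A.4}$$
The left side is the same in both models, so $\int_{q_0}^q(\tilde K-K)(z,q)\,db(z)=0$. By Lemma 2(b), the integrand is strictly positive on $(q_0,q)$. This contradicts Step 1.

Hence $R$ is constant on an interval, and by analyticity on all of $(0,1)$. This identifies $\psi$.

*Part (b).* If $Y$ is not independent of $D$, part (a) identifies $\psi$. Lemma 1(b) then gives each $\Lambda_{\{j\}}$, and (1) gives the joint law.

If $Y$ is independent of $D$, Lemma 1(b) gives $\Lambda_{\{j\}}=\alpha_j\psi^{-1}\circ F$. Let $\tilde V$ have any admissible Laplace transform $\tilde\psi$. Let $E_0,\dots,E_J$ be independent standard exponential variables, independent of $\tilde V$, and set
$$\tilde Y_j=F^{-1}\Big(\tilde\psi\big(E_j/(\alpha_j\tilde V)\big)\Big).$$
This vector has CDF $\tilde\psi(\sum_j\alpha_j\tilde\psi^{-1}(F(y_j)))$ and satisfies Assumptions 2 and 3. For $\tilde\psi=\psi$ it has the true law, and applying $-\log\circ\,\psi^{-1}\circ F$ gives the logit representation.

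The maximum of $\tilde{\mathbf Y}$ has CDF $F$ and is a function of $\tilde V$ and $\min_jE_j/\alpha_j$. The list is a function of the ordering of the $E_j/\alpha_j$. By the memoryless property, this ordering is independent of their minimum. The list is therefore independent of the realized outcome, and neither of their laws depends on $\tilde\psi$. Every admissible generator fits the data.

The identified set for $\mathbb P(Y_j\le y)$ thus consists of the values $\tilde\psi(\alpha_j\tilde\psi^{-1}(F(y)))$. Each exceeds $F(y)$ because $\alpha_j<1$, and is at most $F(y)^{\alpha_j}$ by Jensen's inequality. Independence attains the upper endpoint. The Clayton values $(1-\alpha_j+\alpha_jF(y)^{-\vartheta})^{-1/\vartheta}$ are continuous in $\vartheta$ and tend to the two endpoints as $\vartheta\to0$ and $\vartheta\to\infty$. ∎

**Proof of Theorem 2.** Define $\rho=\phi\phi''/(\phi')^2$, which is analytic on $(0,\infty)$ and definable near $0$. If $\tilde\phi(T(x))=\kappa\phi(x)$ on an interval for a constant $\kappa>0$, then $T$ is smooth with $T'>0$. Differentiating twice gives
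$$\rho(x)-\tilde\rho(T(x))=\frac{\phi(x)\,T''(x)}{\phi'(x)\,T'(x)}.\tag{A.5}$$

Take two models with the same functions $r_C$. For $y\in I$, let
$$u=\Lambda_B(y),\qquad e_i=\Lambda_{B\cup\{j_i\}}(y)-u>0,\qquad e_A=\sum_{i\in A}e_i.$$
The three programs lie in different fields, so Lemma 1(a) gives $\Lambda_{B\cup\{j_i:i\in A\}}(y)=u+e_A$. By Lemma 1(c), there is a sequence $y_n\uparrow\sup I$ along which
$$\frac{\phi(u+e_A)}{\phi(u)}=\frac{\tilde\phi(\tilde u+\tilde e_A)}{\tilde\phi(\tilde u)}\qquad\text{for all }A\subseteq\{1,2,3\}.\tag{A.6}$$
All the arguments in (A.6) tend to zero as $n\to\infty$.

*Step 1: two inflection points.* Fix $n$ and put $\kappa_n=\tilde\phi(\tilde u)/\phi(u)$. By (A.6), the function $T=\tilde\phi^{-1}(\kappa_n\phi)$ is defined on $[u,u+e_1+e_2+e_3]$ and satisfies $T(u+e_A)=\tilde u+\tilde e_A$. Hence $T(x+e_1)-T(x)=\tilde e_1$ at the three points $x=u$, $u+e_2$ and $u+e_2+e_3$. Rolle's theorem gives $v_1<v_2$ with
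$$T'(v_i+e_1)=T'(v_i),\qquad i=1,2.\tag{A.7}$$
Each interval $(v_i,v_i+e_1)$ therefore contains a zero of $T''$.

Suppose $T''$ has only one zero, $x_0$. Then $v_1<v_2<x_0<v_1+e_1<v_2+e_1$, and by (A.7), $T''$ has opposite signs on the two sides of $x_0$. The differences $T'(v_2)-T'(v_1)$ and $T'(v_2+e_1)-T'(v_1+e_1)$ are then nonzero and of opposite signs. But (A.7) says that they are equal.

So $T''$ has two zeros $x_{n1}<x_{n2}$. Put $z_{ni}=T(x_{ni})$, so that $z_{n1}<z_{n2}$. All four points tend to zero with $n$. By (A.5),
$$\rho(x_{ni})=\tilde\rho(z_{ni}),\qquad \frac{\tilde\phi(z_{ni})}{\phi(x_{ni})}=\kappa_n,\qquad i=1,2.\tag{A.8}$$

We now show that there are constants $\kappa,\lambda>0$ with
$$\tilde\phi(\lambda x)=\kappa\phi(x)\qquad\text{for all }x>0.\tag{A.9}$$
By (T), each of $\rho$ and $\tilde\rho$ is constant or strictly monotone near $0$.

*Step 2: the constant case.* If one of them is constant near $0$, (A.8) forces the other to equal the same constant near $0$. Call this constant $1+\gamma$. By analyticity, both equal $1+\gamma$ on $(0,\infty)$.

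Since $(-\phi/\phi')'=\rho-1$, we have $-\phi/\phi'=\gamma x+c$. This is positive on $(0,\infty)$, so $\gamma\ge0$ and $c\ge0$, and they are not both zero. If $c=0$, then $\phi$ is a pure power and is not integrable on $(0,\infty)$. Hence $c>0$, and $\phi$ is proportional to $(1+\gamma x/c)^{-1/\gamma}$, read as $e^{-x/c}$ when $\gamma=0$. The same holds for $\tilde\phi$, with the same $\gamma$ and some $\tilde c>0$. This gives (A.9) with $\lambda=\tilde c/c$.

*Step 3: the strictly monotone case.* By (A.8), $\rho$ and $\tilde\rho$ are monotone in the same direction near $0$ and have the same limit there, possibly infinite. Thus $\chi=\tilde\rho^{-1}\circ\rho$ is well defined, definable and increasing near $0$, with $\chi(0+)=0$. For large $n$, $z_{ni}=\chi(x_{ni})$.

By (A.8), the definable function $(\tilde\phi\circ\chi)/\phi$ takes equal values at $x_{n1}$ and $x_{n2}$ for all large $n$. By (T), it equals a constant $\kappa$ near $0$. Applying (A.5) with $T=\chi$ gives $\chi''=0$, so $\chi(x)=\lambda x$ near $0$. Hence (A.9) holds near $0$, and by analyticity everywhere.

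*Step 4: conclusion.* Integrating (A.9) over $(x,\infty)$ gives $\tilde\psi(\lambda x)=\kappa\lambda\,\psi(x)$. Letting $x\downarrow0$ gives $\kappa\lambda=1$. ∎

**Proof of Theorem 3.** Since $\phi(\Lambda_C(y))=w(\mathbb P(M_C\le y))$, part (a) restates Lemma 1(c). The right side of (2) does not depend on the scale of $w$, and continuity determines the CDF at every $y$.

For (b), fix the scale of $\psi$. If $C\cap g\supseteq B\cap g$, Lemma 1(a) gives
$$\Lambda_{C\cap g}=\Lambda_{B\cap g}+\Lambda_{B\cup(C\cap g)}-\Lambda_B.$$
The first term is zero or is given by Lemma 1(b). The other two are identified by part (a). Summing over the fields that meet $C$ identifies $\Lambda_C$.

For (c), apply (b) to each $C=\{j\}$ and use (1). ∎

**Proof of Corollary 1.** At a grade with three or more feasible fields, Theorem 1(a) applies. At any other grade, at most one field besides $\{0\}$ is feasible. At least three fields are then infeasible, and Theorem 2 applies. Apply Theorem 3 at each grade and integrate over $S$. For the last claim, note that $P$ is a function of $\mathbf Y$. ∎

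## Appendix B. Additional results

With a common scalar grade and the largest consideration set, BHLMR impose four conditions:

1. $D$ is the first listed program in $B(S)$, or $0$ if there is none.
2. $\mathbb P(Y_j\le y\mid P=p,S=s)$ is continuous in $s$ wherever $p$ has positive probability.
3. $Y_j\ge Y_k$ whenever $j$ is listed and $k$ is listed lower, is unlisted, or is the outside option.
4. $\mathbb P(Y_j\le y\mid S=s)$ is nonincreasing in $s$ for each program $j$.

Bounds based on an ordering of potential outcomes alone contain the zero effect (Manski, 1997). The next result shows that adding cutoffs and monotonicity does not separate the bounds from zero. Its hypotheses hold in BHLMR's numerical illustration.

**Proposition 1.** *Let $S$ be scalar and atomless, with $B(s)=\{0\}\cup\{j:c_j\le s\}$. Suppose that Assumption 1 holds and ties have probability zero. Suppose also that the law of $\mathbf Y$ given $S=s$ is continuous in $s$ in total variation, and that $\mathbb E[f(\mathbf Y)\mid S=s]$ is nondecreasing in $s$ for every bounded nondecreasing $f$. Then, for each $\varepsilon>0$, some model satisfying conditions 1–4 generates the same data and has $\sup_y|\theta(y)|\le\varepsilon$ for every reform.*

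*Proof.* Fix $\eta>0$ and let $U$ be uniform on $(0,1)$, independent of $(\mathbf Y,S)$. Keep $S$, $P$ and $D$, and replace the potential outcomes by
$$Y_j'=\min\big\{\max\{Y_j,\ M_{B(S-\eta U)}\},\ M_{B(S+\eta U)}\big\}.$$
Budget sets are nested, so $M_{B(S-\eta U)}\le Y\le M_{B(S+\eta U)}$. Hence $Y'_D=Y$, the data are unchanged, and condition 1 holds. The same nondecreasing map is applied to every coordinate, which gives condition 3. For fixed $U$, $Y'_j$ is nondecreasing in $(\mathbf Y,S)$, which gives condition 4.

For condition 2, fix $s_0$. Given $S=s$ and $U=v$, the event $\{Y_j'\le y,P=p\}$ is an event in $\mathbf Y$ that depends on $(s,v)$ only through $B(s\pm\eta v)$. For all but finitely many $v$, these two sets are constant for $s$ near $s_0$. Continuity in total variation and dominated convergence show that $\mathbb P(Y'_j\le y,P=p\mid S=s)$ is continuous at $s_0$. So is $\mathbb P(P=p\mid S=s)$, and condition 2 follows.

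If $S$ is farther than $\eta$ from every cutoff, then $Y_j'=Y$ for all $j$. In the new model, every reform therefore satisfies
$$|\theta(y)|\le\mathbb P\big(\min_j|S-c_j|\le\eta\big),$$
which tends to zero with $\eta$. ∎
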